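\documentclass[12pt]{article}

\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\dt}{\,\mathrm{d}t}

\title{A Short Proof of the Bounded Real Lemma\\ on Self-dual Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider continuous-time linear systems with Hurwitz state matrix and no direct term which are monotone with respect to self-dual proper input, state and output cones. For such systems, Vladu showed that a strict $H_\infty$ norm bound is equivalent to each of four conditions: stability of a block matrix, a stabilizing cone-preserving solution to a Riccati equation, a possibly nonsymmetric solution to a Riccati inequality, and a pair of conic inequalities. We give a short, self-contained proof of this equivalence by passing through the static gain. A geometric series solves the conic inequalities, a monotone iteration solves the Riccati equation, and one completion of squares closes the argument. The classical bounded real lemma, Hamiltonian matrices, Perron--Frobenius theory and existence theorems for Riccati equations are all avoided. That the $H_\infty$ norm of these systems equals their static gain is part of the same argument.
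\end{abstract}

\section{Introduction} \label{sec:intro}
A linear system is monotone if its state and output stay in given cones whenever its initial state and input do. The best understood case is that of positive systems, where all cones are nonnegative orthants. The $H_\infty$ norm of a stable positive system is its static gain \cite{rantzer}, and bounds on this norm can be certified by diagonal \cite{tanaka} or nonsymmetric \cite{ebihara} solutions to matrix inequalities. Shen and Lam \cite{shen} carried the static gain property and the bounded real lemma over to symmetric cones. More recently, Mason \cite{mason} has studied analogues of diagonal stability on a class of self-dual cones, and Vladu, Megretski and Rantzer \cite{vmr} have derived $L_1$-gain and KYP conditions from conic duality.

Our subject is the main theorem of Vladu \cite[Theorem 2]{vladu}. It gives four conditions equivalent to $\norm{G}_\infty<\gamma$ for stable systems without direct term that are monotone with respect to self-dual proper cones. The only proof known to us is the original one. It invokes the classical bounded real lemma in both directions, a Perron--Frobenius theorem for cross-positive matrices, a Lyapunov inequality of size $2n$ and the spectral symmetry of Hamiltonian matrices. The cone-preserving Riccati solution is imported from a separate paper of Vladu and Rantzer \cite{vr}. The equality $\norm{G}_\infty=\norm{G(0)}$ is then deduced by a determinant calculation and continuity of eigenvalues.

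In this paper, we prove the full theorem without any of these tools. The idea is to begin at zero frequency. If $\norm{G(0)}<\gamma$, a geometric series gives vectors $p,q$ solving the conic inequalities. Every cone-preserving matrix $P$ that maps $p$ below $q$ is then stabilizing, and the set of these matrices is invariant under an order-preserving map whose fixed points solve the Riccati equation. A stabilizing solution is automatically symmetric, so completing a square bounds the gain at all frequencies. The same square bounds the gain at zero frequency when $P$ is not symmetric, and this disposes of the nonsymmetric Riccati inequality.

The theorems below are due to Vladu, and our contribution is the way they are proved. Several ingredients have earlier sources. The geometric series is the small-gain argument familiar for monotone systems, cf.\ \cite{sontag}. Bounding increasing Riccati iterates along one vector, and deducing convergence from that bound, is the method of \cite{vr}, which builds on Guo's work on M-matrices \cite{guo}. The map we iterate differs from the one in \cite{vr}. It is borrowed from the theory of fluid queues, see \cite[Section 9]{latouche} and also \cite{asmussen}, and its advantage here is that the bound takes one line. The symmetry of stabilizing solutions and the completion of squares are classical, e.g., \cite{zhou}.

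The paper is organized as follows. Section \ref{sec:prel} fixes notation and proves the one lemma on cones that we need. The results are stated in Section \ref{sec:results}, illustrated in Section \ref{sec:example} and proved in Section \ref{sec:proofs}. Section \ref{sec:conclusions} concludes.

\section{Preliminaries} \label{sec:prel}
This section collects the background used in the proofs.

We write $\norm{\cdot}$ for the Euclidean and spectral norms and $x^*$ for the conjugate transpose. The largest real part of an eigenvalue of $M$ is $\mu(M)$, and $M$ is Hurwitz if $\mu(M)<0$. Without a subscript, $\succ$ and $\prec$ denote definiteness of symmetric matrices. We use three textbook formulas. If $M_1$ and $M_2$ are Hurwitz, then $-M_1^{-1}=\int_0^\infty e^{M_1t}\dt$, and
\begin{equation} \label{eq:sylv}
M_1X+XM_2+W=0 \quad\Longleftrightarrow\quad X=\int_0^\infty e^{M_1t}We^{M_2t}\dt .
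\end{equation}
For all square $M$ and $E$ of equal size, the Lie product formula \cite[Ch.~2]{hall} states that $e^{M+E}=\lim_{k\to\infty}(e^{M/k}e^{E/k})^k$.

A proper cone $K\subseteq\R^n$ is a closed, convex, pointed cone with nonempty interior. Its dual $K_*=\{y\mid y^Tx\ge0 \text{ for all } x\in K\}$ is also proper, and $K$ is self-dual if $K_*=K$. Both cones span $\R^n$. For vectors, $x\succeq_K y$ means $x-y\in K$, and $x\succ_K y$ means that $x-y$ is interior to $K$. If $p\succ_K0$, then every $x$ satisfies $-cp\preceq_K x\preceq_K cp$ for some $c>0$.

For matrices, $X\succeq_K Y$ means $(X-Y)K\subseteq K$, and $X\succ_K0$ means that $X$ maps $K\setminus\{0\}$ into the interior of $K$. The property $X\succeq_K0$ is preserved by sums, products, limits and integrals. An invertible $X\succeq_K0$ is an open map, so it sends interior points of $K$ to interior points.

We call $M$ \emph{exponentially nonnegative} on $K$ if $e^{Mt}\succeq_K0$ for all $t\ge0$. The following facts are well known, cf.\ \cite{sv,st}. We prove them to keep the paper self-contained.

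\begin{lemma} \label{lem:cone}
Let $M$ be exponentially nonnegative on a proper cone $K$.
\begin{enumerate}
\item[(a)] If $E\succeq_K0$, then $e^{(M+E)t}\succeq_K e^{Mt}\succeq_K0$ for all $t\ge0$.
\item[(b)] If $M$ is Hurwitz, then $-M^{-1}\succeq_K0$, and $Mp\prec_K0$ for some $p\succ_K0$.
\item[(c)] If $p\succ_K0$ and $Mp\prec_K0$, then $M$ is Hurwitz and $e^{Mt}p\preceq_K p$ for all $t\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The exponential series gives $e^{Et/k}\succeq_K I$, so $(e^{Mt/k}e^{Et/k})^k\succeq_K e^{Mt}$. Let $k\to\infty$.

(b) We have $-M^{-1}=\int_0^\infty e^{Mt}\dt\succeq_K0$. Take $p=-M^{-1}v$ with any $v\succ_K0$.

(c) Choose $\varepsilon>0$ with $(M+\varepsilon I)p\preceq_K0$. Then $e^{\varepsilon t}e^{Mt}p$ has its derivative in $-K$, so $e^{Mt}p\preceq_K e^{-\varepsilon t}p\preceq_K p$. If $-cp\preceq_K x\preceq_K cp$ and $y\in K_*$, it follows that $|y^Te^{Mt}x|\le ce^{-\varepsilon t}y^Tp$. As $K_*$ spans $\R^n$, we get $e^{Mt}\to0$.
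\end{proof}

\section{Results} \label{sec:results}
We state the results with the numbering they have in \cite{vladu}. The main one is Theorem \ref{thm:main}.

\subsection{Stability Analysis}
The first result is independent of the others. We include it because it is a special case of Lemma \ref{lem:cone}. A matrix $A$ is cross-positive on $K$ if $y^TAx\ge0$ for all $x\in K$ and $y\in K_*$ with $y^Tx=0$.

\begin{theorem} \label{thm:sylv}
Let $K\subseteq\R^n$ be a proper cone on which $A$ and $D$ are cross-positive. Then $\mu(A)+\mu(D)<0$ if and only if $DP+PA\prec_K0$ for some $P\succ_K0$.
\end{theorem}
\begin{proof}
See Section \ref{sec:proofs}.
\end{proof}

\subsection{Performance Analysis}
Consider the system
\begin{equation} \label{eq:sys}
\dot x=Ax+Bu,\qquad z=Cx,
\end{equation}
with $x(t)\in\R^n$, $u(t)\in\R^m$ and $z(t)\in\R^r$. Its transfer function is $G(s)=C(sI-A)^{-1}B$, and for Hurwitz $A$ we set $\norm{G}_\infty=\sup_{\omega\in\R}\norm{G(i\omega)}$. Monotonicity is understood as in \cite{angeli,vladu}.

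\begin{definition}
Given proper cones $K_u\subseteq\R^m$, $K_x\subseteq\R^n$ and $K_z\subseteq\R^r$, system \eqref{eq:sys} is monotone with respect to $(K_u,K_x,K_z)$ if every trajectory with $x(0)\in K_x$ and input values in $K_u$ satisfies $x(t)\in K_x$ and $z(t)\in K_z$ for all $t\ge0$.
\end{definition}

Conditions (i)--(v) below are those of \cite{vladu}. We add (vi) because the proof runs through it.

\begin{theorem} \label{thm:main}
Let $A$ be Hurwitz, and let \eqref{eq:sys} be monotone with respect to self-dual proper cones $(K_u,K_x,K_z)$. Fix $\gamma>0$ and write
\[
K=K_x,\qquad R=\gamma^{-2}BB^T,\qquad Q=C^TC .
\]
The following are equivalent:
\begin{enumerate}
\item[(i)] $\norm{G}_\infty<\gamma$.
\item[(ii)] The matrix $L=\begin{pmatrix}A&R\\ Q&A^T\end{pmatrix}$ is Hurwitz.
\item[(iii)] The equation
\begin{equation} \label{eq:are}
PRP+A^TP+PA+Q=0
\end{equation}
has a solution $P\succeq_K0$ for which $A+RP$ is Hurwitz.
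\item[(iv)] Some $P\in\R^{n\times n}$ with $P+P^T\succ0$ satisfies
\[
\Ric(P):=PRP^T+A^TP^T+PA+Q\prec0 .
\]
\item[(v)] Some $p,q\succ_K0$ satisfy $Ap+Rq\prec_K0$ and $Qp+A^Tq\prec_K0$.
\item[(vi)] $\norm{G(0)}<\gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec:proofs}.
\end{proof}

\begin{theorem} \label{thm:gain}
If $A$ is Hurwitz and \eqref{eq:sys} is monotone with respect to self-dual proper cones, then $\norm{G}_\infty=\norm{G(0)}$.
\end{theorem}
\begin{proof}
See Section \ref{sec:proofs}.
\end{proof}

\begin{remark}
Symmetry of $P$ is not assumed in (iii), but the proof shows that it always holds. The proof also shows that the requirement $P+P^T\succ0$ can be deleted from (iv).
\end{remark}

\section{Illustrative Examples} \label{sec:example}
The two examples here show the construction of $P$ and the role of the cones. The proofs do not depend on them.

\subsection{The Iteration on a Second-order Cone}
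Let all three cones be $K=\{x\in\R^3\mid x_1\ge(x_2^2+x_3^2)^{1/2}\}$, which is self-dual, and let
\[
A=\begin{pmatrix}-1&0&0\\0&-1&1\\0&-1&-1\end{pmatrix},\qquad B=C=I .
\]
The system is monotone, since $e^{At}$ is $e^{-t}$ times a rotation about the axis of $K$. Its static gain is $1$. For $\gamma=5/4$, condition (v) holds with $p=(1,0,0)^T$ and $q=\frac54p$. The map \eqref{eq:psi} used in the proof sends $\alpha I$ to $(2-\frac{16}{25}\alpha)^{-1}I$ for $0\le\alpha\le\frac54$. Its iterates $0,\frac12I,\frac{25}{42}I,\dots$ increase to $P=\frac58I$, which solves \eqref{eq:are}, and $A+RP=A+\frac25I$ is Hurwitz.

\subsection{A System That Is Not Monotone}
Now delete the first state, so that
\[
A=\begin{pmatrix}-1&1\\-1&-1\end{pmatrix},\qquad B=C=I .
\]
Then $\norm{G(0)}=1/\sqrt2$ and $\norm{G}_\infty=1$. The nonsymmetric matrix $P=-A^{-1}$ satisfies $P+P^T=I$ and $\Ric(P)=(\frac1{2\gamma^2}-1)I$. For $1/\sqrt2<\gamma\le1$, conditions (iv) and (vi) therefore hold while (i) fails. In general, (iv) controls the gain at zero frequency, and the cones are needed to reach the other frequencies.

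\section{Proofs} \label{sec:proofs}
We begin with the completion of squares, in which cones play no part. The notation $R$, $Q$ and $\Ric$ is that of Theorem \ref{thm:main}.

\begin{lemma} \label{lem:square}
Let $A$ be Hurwitz and let $P\in\R^{n\times n}$ satisfy $\Ric(P)\prec0$. Then $\norm{G(0)}<\gamma$. If $P$ is symmetric, then $\norm{G}_\infty<\gamma$.
\end{lemma}
\begin{proof}
Take $\omega\in\R$ and $0\ne u\in\mathbb{C}^m$, and put $x=(i\omega I-A)^{-1}Bu$. Substituting $Ax=i\omega x-Bu$ and $Cx=G(i\omega)u$ gives
\begin{align*}
x^*\Ric(P)x={}&\norm{G(i\omega)u}^2-\gamma^2\norm{u}^2\\
&+\norm{\gamma u-\gamma^{-1}B^TP^Tx}^2+i\omega\,x^*(P-P^T)x .
\end{align*}
Suppose that $\omega=0$ or $P=P^T$, so that the last term vanishes. If $x\ne0$, the left side is negative and hence $\norm{G(i\omega)u}<\gamma\norm{u}$. If $x=0$, this inequality is trivial. Thus $\norm{G(i\omega)}<\gamma$. The supremum over $\omega$ is attained, because $G(i\omega)$ is continuous and tends to $0$ as $|\omega|\to\infty$.
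\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sylv}]
We quote two standard facts, which are needed for this theorem only. A matrix is cross-positive on $K$ if and only if it is exponentially nonnegative on $K$ \cite[Theorem 3]{sv}. The set $\pi=\{X\mid X\succeq_K0\}$ is a proper cone with interior $\{X\mid X\succ_K0\}$ \cite[Ch.~1]{bp}.

The operator $S(X)=DX+XA$ has $e^{St}X=e^{Dt}Xe^{At}$, so it is exponentially nonnegative on $\pi$. Its eigenvalues are the sums of an eigenvalue of $D$ and one of $A$, so $\mu(S)=\mu(A)+\mu(D)$. Apply Lemma \ref{lem:cone}(b) and (c) to $S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $N=-A^{-1}$, so that $G(0)=CNB$. Monotonicity with $u=0$ gives $e^{At}\succeq_K0$ and $CK\subseteq K_z$. With $x(0)=0$ and constant $u\in K_u$, it gives $Bu=\lim_{t\downarrow0}x(t)/t\in K$. If a matrix maps one self-dual cone into another, its transpose maps the second into the first. Together with Lemma \ref{lem:cone}(b), this yields
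\begin{equation} \label{eq:signs}
e^{At},\ e^{A^Tt},\ N,\ N^T,\ R,\ Q\ \succeq_K\ 0\qquad(t\ge0).
\end{equation}
We show that (vi) $\Rightarrow$ (v) $\Rightarrow$ (iii), that (iii) implies (i) and (iv), and that each of these two implies (vi). Finally, we show (ii) $\Leftrightarrow$ (v).

\medskip
\noindent\underline{(vi) $\Rightarrow$ (v)}: The matrix $W=NRN^TQ\succeq_K0$ factors as $\gamma^{-2}(NB)(G(0)^TC)$. Exchanging the factors shows that its nonzero eigenvalues are those of $\gamma^{-2}G(0)^TG(0)$, so its spectral radius is less than $1$. Fix $v,w\succ_K0$ and define
\[
p=\sum_{k=0}^\infty W^kN(RN^Tw+v),\qquad q=N^T(Qp+w).
\]
Then $p\succeq_K Nv\succ_K0$ and $q\succeq_K N^Tw\succ_K0$. Moreover, $p=Wp+N(RN^Tw+v)=N(Rq+v)$. Hence $Ap+Rq=-v$ and $Qp+A^Tq=-w$.

\medskip
\noindent\underline{(v) $\Rightarrow$ (iii)}: Consider the closed set
\[
\cP=\{P\in\R^{n\times n}\mid P\succeq_K0,\ Pp\preceq_K q\}.
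\]
Let $P\in\cP$. The matrix $A+RP$ is exponentially nonnegative by Lemma \ref{lem:cone}(a), and $(A+RP)p\preceq_K Ap+Rq\prec_K0$. By Lemma \ref{lem:cone}(c), it is Hurwitz and $e^{(A+RP)t}p\preceq_K p$. We may therefore define
\begin{equation} \label{eq:psi}
\Psi(P)=\int_0^\infty e^{A^Tt}\,Q\,e^{(A+RP)t}\dt\ \succeq_K\ 0,
\end{equation}
and we have
\[
\Psi(P)p\ \preceq_K\ \int_0^\infty e^{A^Tt}Qp\dt\ =\ N^TQp\ \preceq_K\ q .
\]
The last step is the second inequality in (v) multiplied by $N^T$. So $\Psi$ maps $\cP$ into itself, and it preserves the order $\preceq_K$ by Lemma \ref{lem:cone}(a).

The sequence $P_0=0$, $P_{k+1}=\Psi(P_k)$ thus increases and stays in $\cP$. For $x,y\in K$, with $c>0$ such that $x\preceq_K cp$, the numbers $y^TP_kx$ are nondecreasing and at most $c\,y^Tq$. Since $K$ spans $\R^n$, the sequence converges to some $P\in\cP$. By \eqref{eq:sylv},
\[
A^TP_{k+1}+P_{k+1}(A+RP_k)+Q=0,
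\]
and the limit of this equation is \eqref{eq:are}. Since $P\in\cP$, we have $P\succeq_K0$ and $A+RP$ is Hurwitz.

\medskip
\noindent\underline{(iii) $\Rightarrow$ (i) and (iv)}: Let $F=A+RP$. Subtracting from \eqref{eq:are} its transpose gives
\[
F^T(P-P^T)+(P-P^T)F=0,
\]
so $P=P^T$ by \eqref{eq:sylv}. Let $Y$ be the symmetric solution to $F^TY+YF+I=0$. For small $\varepsilon>0$, the symmetric matrix $X=P+\varepsilon Y$ satisfies
\[
\Ric(X)=-\varepsilon I+\varepsilon^2YRY\prec0 .
\]
Lemma \ref{lem:square} gives (i). Since $XRX+Q$ is positive semidefinite, we also have $A^TX+XA\prec0$. Then $X\succ0$ by \eqref{eq:sylv}, and (iv) holds.

\medskip
\noindent\underline{(i) or (iv) $\Rightarrow$ (vi)}: For (i) this is trivial, and for (iv) it is Lemma \ref{lem:square}.

\medskip
\noindent\underline{(ii) $\Leftrightarrow$ (v)}: By \eqref{eq:signs} and Lemma \ref{lem:cone}(a), the matrix
\[
L=\begin{pmatrix}A&0\\0&A^T\end{pmatrix}+\begin{pmatrix}0&R\\Q&0\end{pmatrix}
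\]
is exponentially nonnegative on $K\times K$. Apply Lemma \ref{lem:cone}(b) and (c) to $L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gain}]
By (vi) $\Rightarrow$ (i), every $\gamma>\norm{G(0)}$ exceeds $\norm{G}_\infty$. Hence $\norm{G}_\infty\le\norm{G(0)}$, and the reverse inequality is trivial.
\end{proof}

\begin{remark} \label{rem:state}
The proof shows that self-duality of the state cone only serves to identify $K$ with $K_*$. Suppose that $K_u$ and $K_z$ are self-dual and that $K=K_x$ is any proper cone. In place of \eqref{eq:signs}, the same reasoning shows that $e^{At}$ and $N$ preserve $K$, that their transposes preserve $K_*$, and that $RK_*\subseteq K$ and $QK\subseteq K_*$. Now use $K_*$ to order the vectors $q$, $w$, $Pp$, $\Psi(P)p$, $N^TQp$ and $Qp+A^Tq$. Order the matrices $P$ and $\Psi(P)$ by the relation $PK\subseteq K_*$, and replace $K\times K$ by $K\times K_*$. Every step above then holds as written. Thus Theorem \ref{thm:main} remains true with these changes in (iii) and (v), and Theorem \ref{thm:gain} holds for every proper state cone.
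\end{remark}

\section{Conclusions} \label{sec:conclusions}
We have reproved Vladu's bounded real lemma for stable systems without direct term that are monotone with respect to self-dual proper cones. Starting from the static gain separates the argument into two parts. The cones turn a gain bound at zero frequency into a stabilizing Riccati solution, by a geometric series and a monotone iteration. Linear algebra alone then turns that solution into a gain bound at all frequencies. As Remark \ref{rem:state} shows, the equality of the two gains persists when only the input and output cones are self-dual.

\end{document}
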